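# ON TEST SETS FOR DISCONTINUOUS QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding $\bar x\in S(\bar x)$ and $\bar y\in T(\bar x)$ with $\langle \bar y,z-\bar x\rangle\ge0$ for all $z\in S(\bar x)$. In place of continuity of $T$, Chu and Lin assume that the sets $\{x;\ \inf_{y\in T(x)}\langle y,x-z\rangle\le0\}$ are closed. We characterize the sets of points $z$ at which it suffices to assume this, for problems posed in a convex body $B$ of a Banach space with constraints meeting $\operatorname{int}B$. Suppose that $B$ is bounded and that the values of $T$ have dimension less than $k$. In $R^n$, $n>k$, a subset of $B$ suffices exactly when its closure contains the $k$-skeleton of $B$. We also find the least $k$-dimensional measure of a compact subset of $R^n$ that suffices, up to factors depending only on $k$. The skeleton still suffices in reflexive spaces, but not for the unit ball of $\ell_1$. In infinite dimensions no $\sigma$-compact set suffices, and the example that proves this also refutes the main theorem of Chu and Lin as stated.

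**Keywords:** quasi-variational inequality, discontinuous multifunction, Karamardian condition, thick set, skeleton of a convex body.

**2020 Mathematics Subject Classification:** 47H04, 49J40, 46B20, 52A20.

## 1. INTRODUCTION AND PRELIMINARIES

Let $X$ be a real Banach space with dual $X^*$, let $D\subseteq X$ be closed and convex, and let $T:D\to2^{X^*}$ and $S:D\to2^D$. Our subject is the problem

**QVI**$(T,S,D)$: Find $\bar x\in S(\bar x)$ and $\bar y\in T(\bar x)$ such that $\langle\bar y,z-\bar x\rangle\ge0$ for all $z\in S(\bar x)$.

For $S(x)\equiv D$ we write VI$(T,D)$. Existence theorems for discontinuous $T$ often rest on the closedness of the sets
$$F(z)=\Big\{x\in D;\ \inf_{y\in T(x)}\langle y,x-z\rangle\le0\Big\}.$$
They combine this with hypotheses such as the following, where $H\subseteq K$ are nonempty compact subsets of $D$ and $H$ is finite-dimensional:

- (i) $S(x)\cap H\ne\emptyset$ for each $x\in D$;
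- (ii) $S$ is Hausdorff continuous, with closed convex values;
- (iii) $T$ has nonempty, convex, $w^*$-compact values;
- (iv) (Karamardian condition) for $x\in D\setminus K$ and $y\in T(x)$, some $z\in S(x)\cap H$ satisfies $\langle y,z-x\rangle<0$.

In 1994, Yao and Guo [21] proved a result whose compact case is

**Theorem A.** *Let $D\subset R^n$ be nonempty and compact. If (iii) holds and $F(z)$ is closed for each $z\in D$, then VI$(T,D)$ has a solution.*

From a 1997 theorem of Cubiotti [7], Chu and Lin [6, Theorem 2.5] derived

**Theorem B.** *Let $X=R^n$. If (i)–(iv) hold, $\operatorname{aff}S(x)=\operatorname{aff}D$ for each $x\in D$, and $F(z)$ is closed for each $z\in D$, then QVI$(T,S,D)$ has a solution in $K$.*

Toward a conjecture of Ricceri [20], they then asserted [6, Theorem 2.7]

**Statement C.** *If (i)–(iv) hold, $S(x)$ has nonempty relative interior for each $x\in K$, and $F(z)$ is closed for each $z\in D$, then QVI$(T,S,D)$ has a solution in $K$.*

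We have quoted the case in which the two convex sets of [6] coincide. In that paper $X$ need not be complete, and (iv) is imposed on a neighborhood $D+V_0$ of $D$. Cubiotti and Yao [8] later weakened the coercivity, and Kien, Wong and Yao [14] treated constraints that are not Hausdorff lower semicontinuous. For equilibrium problems, László and Viorel [16] imposed hypotheses only on certain dense sets.

Our purpose is to determine at which points $z$ the closedness of $F(z)$ is needed. A *convex body* is a closed convex set with nonempty interior. Let $k\in\{1,2,\dots,\infty\}$. The condition $\dim A<k$ refers to affine dimension and is void for $k=\infty$. Thus $k=1$ corresponds to single-valued $T$.

**Definition.** A set $Z\subseteq X$ is a *$k$-test set* for a convex body $B$ if QVI$(T,S,D)$ has a solution whenever $D\subseteq B$, (i)–(iv) hold, and

- (v) $\dim T(x)<k$ for $x\in D$, and $S(x)\cap\operatorname{int}B\neq\emptyset$ for $x\in K$;
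- (vi) $F(z)$ is closed for each $z\in Z$.

The values of $S$ may have empty interior, and the second part of (v) is automatic if $D\subseteq\operatorname{int}B$.

Theorem 2.4 characterizes test sets. Corollary 2.5 shows that Statement C fails in every infinite-dimensional Banach space, even if $F(z)$ is also closed for all $z$ in a prescribed $\sigma$-compact set. Theorems 2.7 and 2.9 identify the role of the skeleton of $B$. Theorem 2.10 gives a lower bound for the measure of a compact test set in $R^n$, of the right order for every compact convex body.

We now fix the notation. For a nonempty convex $w^*$-compact set $A\subset X^*$, put
$$\Omega(A)=\{w\in X;\ \max_{y\in A}\langle y,w\rangle<0\},\qquad W(x)=x+\Omega(T(x)).$$
Since $A$ is bounded, $\Omega(A)$ is an open convex cone, possibly empty. Note that $x\notin W(x)$ and $D\setminus F(z)=\{x\in D;\ z\in W(x)\}$.

We call $E\subseteq X$ *positively thick* if every sequence in $X^*$ that is bounded above at each point of $E$ is norm bounded. This is a one-sided form of the thickness of Kadets and Fonf; see [12, 19]. Our criterion is

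$(P_k)$ *For each $a\in\operatorname{int}B$, each nonempty convex $w^*$-compact $A$ with $\dim A<k$, and each $v\in\Omega(A)$, the set $\big((Z-a)\cap\Omega(A)\big)\cup\{-v\}$ is positively thick.*

For $p\in B$, let $L_p$ be the subspace of all $w$ such that $p\pm sw\in B$ for some $s>0$. The *$k$-skeleton* of $B$ is $\operatorname{skel}_kB=\{p\in B;\ \dim L_p\le k\}$. For a polytope this is the union of the faces of dimension at most $k$. We write $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{ext}$ for convex hull, closure and extreme points, and $\mathcal H^k$ for Hausdorff measure.

## 2. MAIN THEOREMS ON TEST SETS FOR QVI$(T,S,D)$

We begin with three propositions. The first is standard.

**Proposition 2.1.** *Let $A\subset X^*$ be nonempty, convex and $w^*$-compact, let $C\subseteq X$ be convex, and let $x\in X$. If for each $y\in A$ some $z\in C$ satisfies $\langle y,z-x\rangle<0$, then $C$ meets $x+\Omega(A)$.*

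**Proof.** By compactness, finitely many $z_i\in C$ satisfy $\max_{y\in A}\min_i\langle y,z_i-x\rangle<0$. By Kneser's minimax theorem [15], this number equals $\min_{u\in\operatorname{co}\{z_i\}}\max_{y\in A}\langle y,u-x\rangle$. ∎

Hence $x$ is a solution exactly when $x\in S(x)$ and $W(x)\cap S(x)=\emptyset$. Also, (iv) yields
$$W(x)\cap S(x)\cap\operatorname{co}H\ne\emptyset,\qquad x\in D\setminus K.\tag{2.1}$$

The second passes from open sections to an open graph. For earlier results of this kind, with all sections assumed open, see [1, 5].

**Proposition 2.2.** *Assume $(P_k)$, (iii), (v) and (vi). If $x_j\to x$ in $D$ and $u_j\to u\in W(x)\cap\operatorname{int}B$, then $u_j\in W(x_j)$ for all large $j$.*

**Proof.** Otherwise, along a subsequence, there are $y_j\in T(x_j)$ with $\langle y_j,u_j-x_j\rangle\ge0$. Choose $s\in(0,1)$ such that $a=u-s(u-x)\in\operatorname{int}B$. Put $A=T(x)$, $v=u-a\in\Omega(A)$ and $Z'=Z\cap(a+\Omega(A))\subseteq W(x)$.

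A singleton is not positively thick, so $Z'\neq\emptyset$. By (vi), each $z\in Z'$ satisfies $\langle y_j,z-x_j\rangle<0$ for large $j$. In particular $y_j\ne0$ for large $j$, and we rescale so that $\|y_j\|=1$.

Let $a_j=u_j-s(u_j-x_j)$ and $\delta_j=\|a_j-a\|+\|u_j-u\|+1/j$. Both $\langle y_j,a_j-x_j\rangle$ and $\langle y_j,u_j-a_j\rangle$ are nonnegative. Therefore $\langle y_j,-v\rangle\le\delta_j$, and each $z\in Z'$ satisfies $\langle y_j,z-a\rangle\le\delta_j$ for large $j$. The unbounded sequence $y_j/\delta_j$ contradicts $(P_k)$. ∎

The third is our main construction.

**Proposition 2.3.** *Let $0\in\operatorname{int}B$, and let $A\subset X^*$ be nonempty, convex and $w^*$-compact with $\Omega(A)\ne\emptyset$. Suppose that a sequence $f_m\in X^*$ is bounded above at each point of $Z\cap\Omega(A)$, that $\|f_m\|\to\infty$, and that $y_m=f_m/\|f_m\|$ is $w^*$-null. Then there are a compact convex set $D\subset\operatorname{int}B$ and multifunctions $S,T$ such that*

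- (a) *$S$ is Lipschitz for the Hausdorff distance, and its values are segments with a common endpoint;*
- (b) *each $T(x)$ is a translate of $A$, and $F(z)$ is closed for each $z\in Z\cup D$;*
- (c) *QVI$(T,S,D)$ has no solution.*

**Proof.** The hypotheses force $\dim X=\infty$. Take $v\in\Omega(A)$ so small that the closed ball of radius $2\|v\|$ about $0$ lies in $\operatorname{int}B$. Take $t\in X^*$ with $t(v)=1$. We first find $p_j\in X$ and $\lambda_j\in X^*$, $j\geq0$, such that $(v,p_0,p_1,\dots)$ and $(t,\lambda_0,\lambda_1,\dots)$ are biorthogonal and
$$\|p_j\|\le2^{-j}\|v\|,\qquad\limsup_j\lambda_j(z)\le0\quad\text{for }z\in Z\cap\Omega(A).\tag{2.2}$$

Given the terms of index less than $j$, consider the projection $Px=t(x)v+\sum_{i<j}\lambda_i(x)p_i$, and put $c=2^{j+1}\|I-P\|/\|v\|$. Since $P$ has finite rank, $\|y_m\circ P\|\to0$. Choose $m$ with
$$\|y_m\circ P\|<\tfrac12,\qquad c\|y_m\circ P\|\le2^{-j},\qquad c/\|f_m\|\le2^{-j}.$$
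Set $\lambda_j=c\,y_m\circ(I-P)$. Then $\|\lambda_j\|>c/2$, so $\lambda_j(x)=1$ for some $x$ with $\|x\|\le2/c$. Set $p_j=(I-P)x$. Biorthogonality and the bound on $\|p_j\|$ follow. For $z\in Z\cap\Omega(A)$ we have $\lambda_j(z)\le2^{-j}(\sup_mf_m(z)^++\|z\|)$, where $r^+=\max(r,0)$. This proves (2.2).

Define
$$D=\Big\{sv+\sum_jc_jp_j;\ |s|\le1,\ c_j\ge0,\ \sum_jc_j\le1\Big\}.$$
This is a compact convex subset of $\operatorname{int}B$, and $\lambda_j(z)\to0$ for each $z\in D$.

Let $\gamma:[-1,1]\to X$ vanish on $[-1,0]$, satisfy $\gamma(2^{-j})=p_j$, and be affine on each $[2^{-j-1},2^{-j}]$. Then $\gamma$ is Lipschitz and $\|\gamma(s)\|\le|s|\|v\|$. Fix $\kappa>96\|v\|\sup_{y\in A}\|y\|$, and put
$$\mu_j(x)=\Big(\lambda_j(x)-\frac18\Big)^+\Big(2-2^{j-2}\frac{\|x\|}{\|v\|}\Big)^+,$$
$$S(x)=\big[-v,\ v+\gamma(t(x))\big],\qquad T(x)=A+\kappa\sum_j\mu_j(x)\lambda_j.$$
The sum is locally finite on $D\setminus\{0\}$ and vanishes at $0$. Property (a) is clear.

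For (b), let $z\in Z\cup D$. The function $x\mapsto\max_{y\in T(x)}\langle y,z-x\rangle$ is continuous on $D\setminus\{0\}$. It therefore suffices to show that $z\in W(0)=\Omega(A)$ implies $z\in W(x)$ for $x$ near $0$. Choose $J$ with $\lambda_j(z)\le1/8$ for $j\ge J$. For these $j$ we have $\mu_j(x)\lambda_j(z-x)\le0$ for all $x$. If $x$ is near $0$, then $\mu_j(x)=0$ for $j<J$, and $z-x\in\Omega(A)$. Thus $z\in W(x)$.

For (c), observe that each fixed point of $S$ has the form
$$x=sv+\tfrac{1+s}2\gamma(s),\qquad|s|\le1.$$
If $s\le0$, then $T(x)=A$ and $v\in S(x)\cap W(x)$. If $2^{-i-1}\le s\le2^{-i}$, then $\lambda_j(x)\ge1/4$ for some $j\in\{i,i+1\}$. As $\|x\|\le2s\|v\|\le2^{2-j}\|v\|$, we get $\mu_j(x)\ge1/8$. All products $\mu_l(x)\lambda_l(x)$ are nonnegative, so
$$\max_{y\in T(x)}\langle y,-v-x\rangle\le3\|v\|\sup_{y\in A}\|y\|-\kappa/32<0.$$
Hence $-v\in S(x)\cap W(x)$. In neither case is $x$ a solution. ∎

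We can now characterize test sets. As in [6], the existence proof enlarges the constraints and then lets the enlargement shrink.

**Theorem 2.4.** *Let $B$ be a convex body in a Banach space $X$, and let $1\le k\le\infty$. A set $Z\subseteq X$ is a $k$-test set for $B$ if and only if it satisfies $(P_k)$.*

**Proof.** Assume $(P_k)$ and (i)–(vi). We claim that for each $r>0$ there is $x_r\in K$ with
$$d(x_r,S(x_r))\le r,\qquad W(x_r)\cap S(x_r)=\emptyset.\tag{2.3}$$
Suppose not. Put $S_r(x)=\{u\in X;\ d(u,S(x))<r\}$. Let $\Phi(x)=S_r(x)$ if $d(x,S(x))>r$, and $\Phi(x)=S_r(x)\cap W(x)$ otherwise. Each $\Phi(x)$ is open and convex, and $x\notin\Phi(x)$. By (ii) and Proposition 2.2, the set $\{x\in D;\ u\in\Phi(x)\}$ is open in $D$ for each $u\in\operatorname{int}B$.

The set $\Phi(x)$ meets $D$ when $x\in K$. By (2.1), it meets $\operatorname{co}H$ when $x\in D\setminus K$. Fix $q\in D\cap\operatorname{int}B$, using (v). Moving a point of $\Phi(x)\cap D$ slightly toward $q$ gives a point of $\Phi(x)\cap D\cap\operatorname{int}B$. By compactness, there are $u_1,\dots,u_m\in D\cap\operatorname{int}B$ such that each $\Phi(x)$, $x\in K$, contains one of them.

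Let $Q=\operatorname{co}(H\cup\{q,u_1,\dots,u_m\})$, a compact convex subset of $D$. On $Q$, the multifunction $x\mapsto\Phi(x)\cap Q\cap\operatorname{int}B$ has nonempty convex values and open lower sections. By Browder's theorem [3], such a multifunction has a fixed point. This contradiction proves the claim.

Choose $r_j\to0$ such that $x_{r_j}\to\bar x\in K$. By (ii), $\bar x\in S(\bar x)$. If the open set $W(\bar x)$ meets $S(\bar x)$, then by (v) it contains some $u\in S(\bar x)\cap\operatorname{int}B$. There are $u_j\in S(x_{r_j})$ with $u_j\to u$, and Proposition 2.2 contradicts (2.3). Hence $\bar x$ is a solution.

Conversely, suppose that $(P_k)$ fails for some $a,A,v$. After a translation, $a=0$. Take $f_m$ with $\|f_m\|\to\infty$, bounded above at each point of $(Z\cap\Omega(A))\cup\{-v\}$. If $f_m/\|f_m\|$ is $w^*$-null, Proposition 2.3 shows that $Z$ is not a $k$-test set. Here $K=D$, and $H$ consists of the common endpoint.

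Otherwise $f_m/\|f_m\|$ has a $w^*$-cluster point $y\ne0$. Then $y\le0$ on $Z\cap\Omega(A)$ and $\langle y,v\rangle\ge0$. Since $\Omega(A)$ is an open cone, there is $w\in\Omega(A)\cap\operatorname{int}B$ with $\langle y,w\rangle>0$. Adding to $y$ a small positive multiple of an element of $A$, we obtain $b$ with $\langle b,w\rangle>0$ and $b<0$ on $Z\cap\Omega(A)$. Put
$$D=H=K=S(x)=[0,w],\qquad T(0)=A,\qquad T(x)=\{b\}\ \text{ for }x\ne0.$$
If $z\in Z\cap W(0)$, then $\langle b,z-x\rangle<0$ for $x$ near $0$. Thus (i)–(vi) hold. There is no solution, because $w\in W(0)$ and $0\in W(x)$ for $x\ne0$. ∎

**Corollary 2.5.** *Let $B$ be a convex body in a Banach space $X$.*

- (a) *$B$ is an $\infty$-test set for itself. In particular, (i)–(iv) give a solution if $F(z)$ is closed for each $z\in D+V_0$, where $V_0$ is a neighborhood of $0$.*
- (b) *If $\dim X=\infty$, no $\sigma$-compact set $Z$ is a $1$-test set for $B$. The unsolvable problem can be chosen to satisfy all the hypotheses of Statement C as well.*

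**Proof.** (a) Given $a,A,v$ and $w\in X$, we have $w+Nv\in\Omega(A)$ for large $N$. Hence $w$ is a positive combination of $-v$ and a point of $(B-a)\cap\Omega(A)$. The uniform boundedness principle gives $(P_\infty)$. For the second assertion, choose $B$ with $D\subseteq\operatorname{int}B$ and $B\subseteq D+V_0$.

(b) Assume $0\in\operatorname{int}B$, and write $Z$ as an increasing union of compact sets $Z_m$. By the Josefson–Nissenzweig theorem [9, Chapter XII], $X^*$ contains a $w^*$-null sequence of unit vectors $y_m$. It converges uniformly on compact sets, so we may assume that $|y_m|\le1/m$ on $Z_m$. Apply Proposition 2.3 with $f_m=my_m$ and with $A$ a nonzero singleton. Segments have nonempty relative interior, so the hypotheses of Statement C hold. ∎

This example also satisfies the Karamardian condition on $D+V_0$ used in [6]. Indeed, extend $S$ to $X$ by extending $\gamma$ constantly beyond $\pm1$. For $x\notin D$, let $T(x)$ be any functional that is negative at $-v-x$. The gap in [6] is that its Proposition 2.3 is applied with $V=\operatorname{aff}S(\bar x)$, although nearby values of $S$ need not lie in $V$.

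In a separable infinite-dimensional space, a countable dense set is therefore never a test set. In reflexive spaces, however, the skeleton is one. We need a one-sided version of a theorem of Fonf [12], which goes back to Lindenstrauss and Phelps [17]. The proof adapts the gliding hump method.

**Proposition 2.6.** *If $Q$ is a bounded convex body in a reflexive space and $0\in\operatorname{int}Q$, then $\operatorname{ext}Q$ is positively thick.*

**Proof.** Put $h(f)=\max_Qf$, so that $r\|f\|\le h(f)\le R\|f\|$ for some $r,R>0$. Suppose that $f_m$ is bounded above at each extreme point and that $h(f_m)\to\infty$. Put $y_m=f_m/h(f_m)$ and $\delta_m=h(f_m)^{-1/2}$. Each $z\in\operatorname{ext}Q$ satisfies $y_m(z)\le\delta_m$ for large $m$. By the Krein–Milman theorem, every $w^*$-cluster point of $y_m$ is nonpositive on $Q$, and so is zero. Thus $y_m$ is $w^*$-null.

Let $C=1+R/r$, $g_0=0$ and $z_0=0$. Inductively choose increasing indices $m_i$ with
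$$C\delta_{m_i}\le2^{-i-1},\qquad C|y_{m_i}(z_l)|\le2^{-i}\quad(l<i).$$
By continuity, there is $\alpha_i\ge0$ such that $g_i=g_{i-1}+\alpha_iy_{m_i}$ has $h(g_i)=1-2^{-i}$. Choose $z_i\in Q$ with $g_i(z_i)=h(g_i)$. Note that $\alpha_i\le h(g_i)+h(-g_{i-1})\le C$.

Let $g$ be a $w^*$-cluster point of the bounded sequence $g_i$. Then $g(z_l)\ge1-2^{1-l}$ for each $l$, so $h(g)\ge1$. But for each $z\in\operatorname{ext}Q$ and large $l$,
$$g(z)\le g_l(z)+\sum_{i>l}2^{-i-1}\le1-2^{-l-1}<1.$$
This is impossible, since $g$ attains its maximum over the weakly compact set $Q$ at an extreme point. ∎

**Theorem 2.7.** *Let $1\le k<\infty$. If $B$ is a bounded convex body in a reflexive Banach space, then $\operatorname{skel}_kB$ is a $k$-test set for $B$. If $B$ is the unit ball of $\ell_1$, then even $\bigcup_{m<\infty}\operatorname{skel}_mB$ is not a $1$-test set.*

**Proof.** Let $a,A,v$ be as in $(P_k)$. After shortening $v$, we have $u=a+v\in\operatorname{int}B$. The bounded closed convex set
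$$Q=\Big\{z\in B;\ \max_{y\in A}\langle y,z-a\rangle\le\tfrac12\max_{y\in A}\langle y,v\rangle\Big\}$$
lies in $a+\Omega(A)$ and contains $u$ in its interior.

The span of $A$ has dimension at most $k$. So if $p\in Q$ and $\dim L_p>k$, some nonzero $w\in L_p$ is annihilated by $A$, and $p\pm sw\in Q$ for small $s$. Hence $\operatorname{ext}Q\subseteq\operatorname{skel}_kB$. By Proposition 2.6, the vectors $p-u=(p-a)+(-v)$, $p\in\operatorname{ext}Q$, form a positively thick set. This gives $(P_k)$.

In $\ell_1$, a point of $\operatorname{skel}_mB$ has at most $m+1$ nonzero coordinates. The union of the skeletons therefore lies in a $\sigma$-compact set, and Corollary 2.5(b) applies. ∎

For the rest of the paper, $B$ is a compact convex body in Euclidean space $R^n$, and $1\le k\le n-1$.

**Proposition 2.8.** *A bounded set $Z\subset R^n$ is a $k$-test set for $B$ if and only if*
$$V\cap\operatorname{int}B\subseteq\operatorname{co}(V\cap\operatorname{cl}Z)\quad\text{for every affine subspace }V\text{ of codimension }k.\tag{2.4}$$

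**Proof.** Assume (2.4), and suppose that $(P_k)$ fails for $a,A,v$. Normalizing an unbounded sequence and passing to a limit, we find $y\ne0$ with $y\le0$ on $(Z-a)\cap\Omega(A)$ and $\langle y,v\rangle\ge0$. Choose $w\in\Omega(A)$ with $\langle y,w\rangle>0$ and $a+w\in\operatorname{int}B$. Let $V\ni a+w$ be an affine subspace of codimension $k$ on which every element of $A$ is constant. Then $V\subseteq a+\Omega(A)$. By (2.4), some $z\in V\cap\operatorname{cl}Z$ has $\langle y,z-a\rangle>0$. A point of $Z$ near $z$ gives a contradiction.

Now suppose that $a\in V\cap\operatorname{int}B$ lies outside the compact set $\operatorname{co}(V\cap\operatorname{cl}Z)$. There is a unit vector $e$ parallel to $V$ with $\langle e,z-a\rangle<0$ on $V\cap\operatorname{cl}Z$. Let $P$ be the orthogonal projection onto $N=(V-a)^\perp$. By compactness, for some $\theta>0$,
$$\theta\langle e,z-a\rangle<\|P(z-a)\|,\qquad z\in\operatorname{cl}Z.$$
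Take a unit vector $f\in N$, and let $A$ be the unit ball of $N\cap f^\perp$ translated by $-f$. Then $\dim A=k-1$, and $\|Pw\|\le2\langle f,w\rangle$ on $\Omega(A)$. So $y=\theta e-2f$ is negative on $(Z-a)\cap\Omega(A)$. It vanishes at $v=f+2e/\theta\in\Omega(A)$. The sequence $my$, $m=1,2,\dots$, violates $(P_k)$. ∎

**Theorem 2.9.** *Let $B\subset R^n$ be a compact convex body and $1\le k<n$. A set $Z\subseteq B$ is a $k$-test set for $B$ if and only if $\operatorname{skel}_kB\subseteq\operatorname{cl}Z$.*

**Proof.** If $V$ has codimension $k$, then $\operatorname{ext}(V\cap B)\subseteq\operatorname{skel}_kB$. So the stated inclusion implies (2.4).

Conversely, assume (2.4). Let $p\in\operatorname{skel}_kB$ and $q\in\operatorname{int}B$. As $p$ is a boundary point, $q-p\notin L_p$. Choose a subspace $L\ni q-p$ of dimension $n-k$ with $L\cap L_p=\{0\}$, and put $V=p+L$. Then $p$ is an extreme point of $V\cap B$. Since $V$ meets $\operatorname{int}B$, taking closures in (2.4) gives $V\cap B=\operatorname{co}(V\cap\operatorname{cl}Z)$. Hence $p\in\operatorname{cl}Z$. ∎

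For single-valued $T$ on a polytope, the edges thus suffice, and no subinterval of an edge can be omitted from them. In Theorem A the vertices suffice for such $T$, as one sees by applying Browder's theorem to $x\mapsto\operatorname{co}(W(x)\cap\operatorname{ext}D)$.

Test sets that leave $B$ can be much smaller than the skeleton. For an ellipsoid $E$ with semi-axes $a_1\ge\dots\ge a_n$, put
$$\sigma_k(E)=\Big(\sum_{i_1<\dots<i_k}a_{i_1}^2\cdots a_{i_k}^2\Big)^{1/2},\qquad\tau_k(B)=\inf_{E\supseteq B}\sigma_k(E).$$

**Theorem 2.10.** *For each integer $k\geq1$ there are $c_k,C_k>0$ with the following property. Let $n>k$ and let $B\subset R^n$ be a compact convex body. Then every compact $k$-test set $Z$ for $B$ satisfies*
$$\mathcal H^k(Z)\ge c_k\,n\,\tau_k(B).$$
*Moreover, some union $Z$ of at most $C_kn$ parallelotopes of dimension $k$ is a $k$-test set for $B$ and satisfies $\mathcal H^k(Z)\le C_k\,n\,\tau_k(B)$.*

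Counting points in sections is a classical way to measure skeletons [4, 10]. We use the count for each projection separately, without averaging over rotations.

**Proof.** Let $U$ be the Euclidean unit ball, $\|M\|_2$ the Hilbert–Schmidt norm of a matrix $M$, and $B_0=B-B$. For $1\le l\le k$, put
$$t_l=\inf\{\|M\|_2;\ B_0\cap L^\perp\subseteq M(U)\text{ for some subspace }L\text{ with }\dim L<l\}.$$
These numbers are positive, since $B_0$ contains a ball about $0$.

*Step 1: $\mathcal H^k(Z)\ge(n-k+1)k^{-3k/2}\,t_1\cdots t_k$.*

We may assume that $\mathcal H^k(Z)<\infty$. By the Besicovitch–Federer theorem [18, Theorems 15.6 and 18.1], $Z$ is the union of a $k$-rectifiable Borel set $Z_0$ and a set whose orthogonal projection onto almost every $k$-dimensional subspace is null. Let $P_z$ be the orthogonal projection onto the approximate tangent space of $Z_0$ at $z$.

For $u_1,\dots,u_k\in R^n$, put $\Gamma x=(\langle u_i,x\rangle)_{i\le k}$. If $\Gamma$ has rank $k$, then by (2.4) each fiber of $\Gamma$ that meets $\operatorname{int}B$ contains at least $n-k+1$ points of $Z$. For a dense set of $\Gamma$, the set $\Gamma(Z\setminus Z_0)$ is null. The area formula [11, Section 3.2] and Hadamard's inequality then give
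$$(n-k+1)\operatorname{vol}_k(\Gamma B)\le\int_{R^k}\#(Z_0\cap\Gamma^{-1}s)\,ds\le\int_{Z_0}\prod_{i\le k}\|P_zu_i\|\,d\mathcal H^k(z).$$
The outer terms are continuous in $(u_i)$, so the inequality between them holds for all $(u_i)$.

Let $h_l$ be the support function of $B_0\cap\{u_1,\dots,u_{l-1}\}^\perp$, and let $x_l$ be a point of this set with $\langle u_l,x_l\rangle=h_l(u_l)$. The body $B$ contains a translate of each $[0,x_l]$, and hence a translate of $k^{-1}\sum_l[0,x_l]$. The matrix $(\langle u_i,x_l\rangle)$ is triangular, so $\operatorname{vol}_k(\Gamma B)\ge k^{-k}\prod_lh_l(u_l)$. Thus the inequality
$$\beta_l\prod_{i\le l}h_i(u_i)\le\int_{Z_0}\prod_{i\le l}\|P_zu_i\|\,d\mathcal H^k(z)\qquad\text{for all }u_1,\dots,u_l\tag{2.5}$$
holds for $l=k$, with $\beta_k=(n-k+1)k^{-k}$.

Assume (2.5) for some $l\ge1$, and fix $u_1,\dots,u_{l-1}$. Let $d\nu=\prod_{i<l}\|P_zu_i\|\,d\mathcal H^k$ on $Z_0$, and let $m$ be its total mass. Put $M=(m\int P_z\,d\nu)^{1/2}$, so that $\|M\|_2=\sqrt k\,m$. With $\beta=\beta_l\prod_{i<l}h_i(u_i)$, the Cauchy–Schwarz inequality gives
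$$\beta h_l(u)\le\int\|P_zu\|\,d\nu\le\|Mu\|,\qquad u\in R^n.$$
Comparing support functions, we get $\beta t_l\le\sqrt k\,m$. This is (2.5) for $l-1$, with $\beta_{l-1}=\beta_lt_l/\sqrt k$. The case $l=0$ completes Step 1.

*Step 2: $\tau_k(B)\le(2\sqrt k)^kk!\,t_1\cdots t_k$.*

For each $l$, choose $L$ and $M_l$ as in the definition of $t_l$, with $\|M_l\|_2\le2t_l$. Give $R^n$ the norm with unit ball $B_0$, and lift an Auerbach basis of the quotient $R^n/L^\perp$ to vectors in $B_0$. Their span $Y_l$ has dimension less than $l$. Each $x\in B_0$ differs from a combination of these vectors, with coefficients in $[-1,1]$, by an element of $L^\perp\cap lB_0$. Hence
$$B_0\subseteq Y_l+lM_l(U).$$
The right side is an elliptic cylinder with nonempty interior. It equals $\{q_l\le1\}$ for a positive semidefinite quadratic form $q_l$, and $q_1$ is positive definite.

The ellipsoid $E=\{q_1+\dots+q_k\le k\}$ contains $B_0$ and lies in $Y_l+\sqrt k\,lM_l(U)$ for each $l$. Write $E=M(U)$ with $M$ symmetric and positive definite, with eigenvalues $a_1\ge\dots\ge a_n$. Let $R_l$ be the orthogonal projection onto $Y_l^\perp$. Comparing support functions on $Y_l^\perp$, we obtain
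$$\sum_{i\ge l}a_i^2\le\|MR_l\|_2^2\le kl^2\|M_l\|_2^2\le4kl^2t_l^2.$$
Now $\sigma_k(E)^2\le\prod_{l\le k}\sum_{i\ge l}a_i^2$, and a translate of $E$ contains $B$. This proves Step 2. Since $n-k+1\ge n/k$, the lower bound follows.

*Step 3: the construction.*

Let $g=(g_0,\dots,g_k)$ consist of independent standard Gaussian vectors in $R^n$, and put
$$\Pi(g)=\Big\{g_0+\sum_{j=1}^ks_jg_j;\ |s_j|\le1\Big\}.$$
For orthonormal vectors $e_0,\dots,e_k$, consider the event
$$|\langle e_i,g_j\rangle-(k+3)\delta_{ij}|\le1,\qquad0\le i,j\le k.\tag{2.6}$$
Its probability is a positive number depending only on $k$.

We use two facts from [2, Lemma 3.2.3 and Theorem 2.1]. First, intersections of $s$ half-spaces in $R^m$ form a class of VC dimension at most $d=2(m+1)s\log_2(3s)$. Second, for $p>0$, a sample of $C(p)d$ independent points meets every member of this class of probability at least $p$, with probability at least $3/4$.

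Each event (2.6) is an intersection of $2(k+1)^2$ half-spaces in $R^{n(k+1)}$. Hence there is $N\le C_k'n$ such that, with probability at least $3/4$, each of these events occurs for one of $N$ independent copies of $g$. Let $Z_1$ be the union of the corresponding sets $\Pi(g)$.

For such a sample, $Z_1$ satisfies (2.4) with $U$ in place of $B$. Indeed, let $x\in V\cap U$, let $e_1,\dots,e_k$ be an orthonormal basis of $(V-x)^\perp$, and let $e_0$ be any unit vector parallel to $V$. Take a copy of $g$ satisfying (2.6). The system
$$\sum_{j=1}^k\langle e_i,g_j\rangle s_j=\langle e_i,x-g_0\rangle,\qquad1\le i\le k,$$
has right sides bounded by $2$ in absolute value. Its matrix differs from $(k+3)I$ by at most $1$ in each entry. So it has a solution with $\max_j|s_j|\le2/3$. The resulting point $z\in\Pi(g)\cap V$ satisfies $\langle e_0,z-x\rangle\ge(k+2)-k-1>0$. As $e_0$ was arbitrary, $x\in\operatorname{co}(V\cap Z_1)$.

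Choose an ellipsoid $E=c+M(U)\supseteq B$ with $\sigma_k(E)\le2\tau_k(B)$. Condition (2.4) is affinely invariant and passes to smaller bodies. So $Z=c+M(Z_1)$ is a $k$-test set for $B$. By the Cauchy–Binet formula, $\|Mg_1\wedge\dots\wedge Mg_k\|^2$ has expectation $k!\,\sigma_k(E)^2$. Markov's inequality gives
$$\mathcal H^k(Z)\le2^{k+1}\sqrt{k!}\,N\sigma_k(E)$$
with probability at least $1/2$. Some sample therefore has both properties. ∎

For the Euclidean unit ball, $\tau_k=\binom nk^{1/2}$, so the least measure of a compact $k$-test set has order $n^{1+k/2}$. For $k=1$ this is also the order of Nazarov's bound for a curve whose convex hull contains the ball [13], although test sets need not be connected. For the cube $[-1,1]^n$ we have $\tau_1=n$. With single-valued $T$, a compact test set inside the cube has length at least $n2^n$, whereas the optimal length in $R^n$ has order $n^2$.

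## REFERENCES

[1] T.C. Bergstrom, R.P. Parks and T. Rader, *Preferences which have open graphs*, J. Math. Econom. **3** (1976), 265–268.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM **36** (1989), 929–965.

[3] F.E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.

[4] G.R. Burton, *The measure of the s-skeleton of a convex body*, Mathematika **26** (1979), 290–301.

[5] M. Castellani, M. Giuli and M. Pappalardo, *A Ky Fan minimax inequality for quasiequilibria on finite dimensional spaces*, arXiv:1712.03583.

[6] L.J. Chu and C.Y. Lin, *On discontinuous quasi-variational inequalities*, Discuss. Math. Differ. Incl. Control Optim. **27** (2007), 199–212.

[7] P. Cubiotti, *Generalized quasi-variational inequalities without continuities*, J. Optim. Theory Appl. **92** (1997), 477–495.

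[8] P. Cubiotti and J.C. Yao, *Discontinuous generalized quasi-variational inequalities with application to fixed points*, Taiwanese J. Math. **15** (2011), 2059–2080.

[9] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.

[10] H.G. Eggleston, B. Grünbaum and V. Klee, *Some semicontinuity theorems for convex polytopes and cell-complexes*, Comment. Math. Helv. **39** (1964), 165–188.

[11] H. Federer, *Geometric Measure Theory*, Springer, Berlin, 1969.

[12] V.P. Fonf, *Weakly extremal properties of Banach spaces*, Math. Notes **45** (1989), 488–494.

[13] M. Ghomi and J. Wenk, *Shortest closed curve to contain a sphere in its convex hull*, arXiv:2209.05988.

[14] B.T. Kien, N.C. Wong and J.C. Yao, *On the solution existence of generalized quasivariational inequalities with discontinuous multifunctions*, J. Optim. Theory Appl. **135** (2007), 515–530.

[15] H. Kneser, *Sur un théorème fondamental de la théorie des jeux*, C. R. Acad. Sci. Paris **234** (1952), 2418–2420.

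[16] S. László and A. Viorel, *Densely defined equilibrium problems*, J. Optim. Theory Appl. **166** (2015), 52–75.

[17] J. Lindenstrauss and R.R. Phelps, *Extreme point properties of convex bodies in reflexive Banach spaces*, Israel J. Math. **6** (1968), 39–48.

[18] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[19] O. Nygaard, *Thick sets in Banach spaces and their properties*, Quaest. Math. **29** (2006), 59–72.

[20] B. Ricceri, *Basic existence theorems for generalized variational and quasi-variational inequalities*, in: Variational Inequalities and Network Equilibrium Problems (F. Giannessi and A. Maugeri, eds.), Plenum Press, New York, 1995, 251–255.

[21] J.C. Yao and J.S. Guo, *Variational and generalized variational inequalities with discontinuous mappings*, J. Math. Anal. Appl. **182** (1994), 371–392.
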